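# Exact Minimax Rates on Besov Balls under Independent Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the $d$-dimensional cube is observed at $n$ pixels in independent centred noise, which need not be symmetric or identically distributed. The noise has a bounded moment of order $\kappa>1$, or a bounded exponential moment of order $\gamma\le2$. We consider $L^r$ loss, $1\le r<\infty$, and Besov balls $B^\alpha_{p,q}$ with $\alpha>d(1/p-1)_+$, defined by Haar or sufficiently regular wavelets. We decide when the minimax risk tends to zero and, whenever it does, find it up to a constant factor. It is the sum of a term of Gaussian type and a term caused by single pixels, which occurs only for $\alpha<d/p$. Given the noise class and the loss, one estimator attains all these rates under exponential moments. Under polynomial moments two estimators suffice, and in general one does not.

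**Key Words and Phrases.** Besov balls, minimax risk, heavy tails, median of means, threshold estimators, adaptation.

## 1 Introduction

This paper determines how the tails of independent additive noise affect the minimax rate for recovering a function or an image from pixel data.

Let $I=[0,1]^d$, with periodic boundary conditions, and let $D_m$ be its partition into dyadic cubes of side $2^{-m}$. Fix a resolution $l$. The cubes of $D_l$ are called pixels and are indexed by $i\in\{0,\dots,2^l-1\}^d$. Put
$$n=2^{dl},\qquad n_m=2^{dm},\qquad N_m=n/n_m,\qquad L=\log n .$$

Take a compactly supported orthonormal tensor product wavelet system with scaling function $\phi$. It is either of class $C^k$ or the Haar system, in which case $k\ge1$ may be any integer. Let $\phi_i$ be the periodization of $\phi(2^lx-i)$. A function in the span of the $\phi_i$ has the expansions
$$f=\sum_i f_i\phi_i=\sum_{m=0}^{l-1}\sum_\mu\beta_{m\mu}\psi_{m\mu}.$$
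Here $\|\psi_{m\mu}\|^2_{L^2(I)}=1/n_m$, and the constant function is counted as a wavelet of level $0$. With $s=\alpha/d$, the Besov ball $B$ of radius $M$ is defined by
$$\|f\|_B=\big\|(n_m^{s}|\beta_m|_p)_m\big\|_{\ell^q}\le M,\qquad |\beta_m|_p=\Big(n_m^{-1}\sum_\mu|\beta_{m\mu}|^p\Big)^{1/p}.$$
This is the usual sequence form of the $B^\alpha_{p,q}$ norm. Throughout we assume
$$0<p,q\le\infty,\qquad d(1/p-1)_+<\alpha<k,\qquad 1\le r<\infty. \tag{1}$$

We observe $y_i=f_i+\xi_i$. The $\xi_i$ are independent with mean zero, and their laws range over a class $\Theta$ of one of two kinds:
$$\mathcal M_\kappa:\ \mathbf E|\xi_i|^\kappa\le\sigma^\kappa\quad(1<\kappa<\infty),\qquad\quad \mathcal E_\gamma:\ \mathbf E\exp(|\xi_i/\sigma|^\gamma)\le2\quad(0<\gamma\le2).$$
The minimax risks for an unknown and for a known noise law are
$$\mathbf R=\inf_{\hat f}\sup_{\xi\in\Theta}\sup_{f\in B}\mathbf E\|\hat f-f\|^r_{L^r(I)},\qquad \mathbf R_{NL}=\sup_{\xi\in\Theta}\inf_{\hat f}\sup_{f\in B}\mathbf E\|\hat f-f\|^r_{L^r(I)} .$$

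Götze and Zalesky [14] studied this model for $r=2$. Under two moments they bounded the risk of linear estimators. For the balls with $p=q=\tau=(s+1/2)^{-1}$ they bounded $\mathbf R_{NL}$ from above by thresholding, under exponential moments (their Theorem 2.3) and polynomial moments (their Theorem 2.5). They describe the first of these bounds as optimal up to a logarithm.

For Gaussian noise the rates go back to Donoho and Johnstone [10] and to Donoho, Johnstone, Kerkyacharian and Picard [11]; see [1] for low smoothness. Work on other errors has mostly asked when the Gaussian rate survives, as in Delyon and Juditsky [8]. For $d=1$ and $\alpha>1/p$, Averkamp and Houdré [2] obtain it by soft thresholding under a condition requiring more than six moments, and by median filtering for symmetric noise. Brown, Cai and Zhou [5] obtain it adaptively for errors with median zero and a regular density, again with smoothness above $1/p$. Neumann and Leucht [18] treat univariate functions of bounded variation under four moments and dependence. Li and Neykov [16] characterize the risk under finite variance and random design. They impose a Bernstein condition on the function class which bounds all $L^r$ norms, and this excludes $\alpha<d/p$.

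Theorem 2.1 below settles the whole range (1), including logarithmic factors. We know of no earlier determination of the risk for $\alpha<d/p$ under polynomial moment conditions. Corollary 2.2 specializes the result to the balls of [14]. Corollary 2.3 gives the exact number of moments needed for the classical quadratic rate. Theorem 2.4 shows that the rates are attained with almost no knowledge of the ball, and Theorem 2.5 shows that some knowledge can be necessary.

## 2 Results

**The minimax risk.**

All statements are for sufficiently large $l$, with the other parameters fixed. Put $\nu=1-1/\kappa$ for $\mathcal M_\kappa$ with $\kappa<2$, and $\nu=1/2$ for all other classes. Let
$$s'=s-(1/p-1/r)_+,\qquad \Delta=p(s+\nu)-r\nu .$$
The term of Gaussian type is
$$G_n=\begin{cases} n^{-rs\nu/(s+\nu)}, & \Delta>0,\\ (L/n)^{sp}\,L^{(1-p/q)_+}, & \Delta=0,\\ (L/n)^{r\nu s'/(s-1/p+\nu)}, & \Delta<0,\ s\ge1/p,\\ (L/n)^{sp}, & \Delta<0,\ s<1/p.\end{cases}$$
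The pixel term $S_n$ is zero unless $p<r$ and $s<1/p$. In that case
$$S_n=n^{-sp}H_n^{\,r-p},\qquad H_n=\begin{cases}L^{1/\gamma}, & \Theta=\mathcal E_\gamma,\\ n^{1/p-s}, & \Theta=\mathcal M_\kappa,\ s\ge1/p-1/\kappa,\\ n^{sp/(\kappa-p)}, & \Theta=\mathcal M_\kappa,\ s<1/p-1/\kappa .\end{cases}$$
The last two lines give $S_n=n^{-rs'}$ and $S_n=n^{-sp(\kappa-r)/(\kappa-p)}$ respectively.

**Theorem 2.1** *Assume (1). If $\Theta=\mathcal M_\kappa$, $\kappa\le r$ and $s'\le0$, then $\mathbf R\ge\mathbf R_{NL}\ge c>0$. In every other case*
$$\mathbf R\asymp G_n+S_n ,$$
*and this tends to zero. If moreover $\nu=1/2$, the lower bound holds already for one known law of i.i.d. errors, which may depend on $n$. In particular $\mathbf R_{NL}\asymp\mathbf R$ when $\nu=1/2$.*

**Remarks.** (i) For $\nu=1/2$ and $s>1/p$, $G_n$ is the Gaussian rate of [11]. In this range a finite variance therefore suffices for that rate under every $L^r$ loss, without symmetry.

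(ii) For $\kappa<2$ our lower bound $G_n$ uses unknown noise laws. We do not claim it for $\mathbf R_{NL}$.

**Quadratic loss.**

**Corollary 2.2** *Let $r=2$, $0<\alpha<k$ and $p=q=\tau=(s+1/2)^{-1}$. Then*
$$\mathbf R\asymp\mathbf R_{NL}\asymp\begin{cases}\big((\log n)^{2/\gamma}/n\big)^{2\alpha/(2\alpha+d)}, & \Theta=\mathcal E_\gamma,\\ n^{-(2-\tau)(\kappa-2)/(2(\kappa-\tau))}, & \Theta=\mathcal M_\kappa,\ \kappa>2 .\end{cases}$$
*For $\Theta=\mathcal M_2$ both risks stay bounded away from zero.*

**Corollary 2.3** *Assume (1), and let $r=2$, $p<2$, $s'>0$ and $\Theta=\mathcal M_\kappa$ with $\kappa\ge2$. Then $\mathbf R\asymp n^{-2s/(2s+1)}$ if and only if*
$$s'\ge s/(2s+1)\qquad\text{or}\qquad \kappa\ge 2s/s' .$$

**Remarks.** (i) For sub-Gaussian noise the logarithm in Theorem 2.3 of [14] is necessary, as in the Gaussian results of [10]. No estimator improves the exponent in Theorem 2.5 of [14].

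(ii) The class $\mathcal E_1$ satisfies Bernstein's moment condition, and for it the power of the logarithm doubles. Hence Theorem 2.3 of [14] does not extend to that condition, contrary to Remark (iii) following it.

(iii) For $\kappa=2$, $1\le p<2$ and $1/p-1/2<s<1/p$, the quadratic risk has order $n^{-2s/(2s+1)}+n^{-2s'}$. This is smaller by a power of $n$ than the bound $n^{-2s'/(2s'+1)}$ for linear estimators in [14].

**Threshold estimators based on medians of means.**

The construction combines several known devices: the median of means [17], used for regression in [4]; the pointwise comparison of scales [13, 15]; thresholds growing with the distance from a starting level [8]; and the selection rule of Goldenshluger and Lepski [12]. We estimate the vector $(f_i)$ and write $\|v\|_r=(n^{-1}\sum_i|v_i|^r)^{1/r}$.

Let $w$ be the least power of two with $w\ge k$. Constants $K_0$ (a power of two), $A_1$ and $A_2$ are chosen sufficiently large, in this order, depending only on $d,k,r,\Theta$. Let $j_*$ be the largest level with $N_j\ge2w^dK_0(l+1)$, and $j_1$ the largest with $N_j\ge w^dK_0$. Thus $N_{j_*}\asymp L$ and $N_{j_1}\asymp1$.

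*Local estimates.* Fix a starting level $a\le j_*$. For $a\le j\le j_*$ let $K_j$ be the least power of two not below $K_0(1+j-a)$. For $j_*<j\le j_1$ let $K_j=N_j/w^d$.

The coordinatewise residue classes modulo $2^{l-j}/w$ split a cube $J\in D_j$ into $N_j/w^d$ grids of $w^d$ pixels. On each grid interpolate $y$ by a polynomial of degree less than $w$ in each variable. Divide the grids into $K_j$ equal blocks and average the interpolants within each block. For $i\in J$, let $\hat g_j(i)$ be the median of the values of these $K_j$ averages at $i$.

*Thresholding.* Put
$$\lambda_j=\begin{cases}A_1(K_j/N_j)^\nu, & a\le j\le j_*,\\ A_1n^{8(r+1)/K_j}, & j_*<j\le j_1,\ \Theta=\mathcal M_\kappa,\\ A_1(L/K_j)^{1/\gamma}, & j_*<j\le j_1,\ \Theta=\mathcal E_\gamma .\end{cases}$$
A last step uses the raw data: $\hat g_{j_1+1}=y$ and $\lambda_{j_1+1}=H$, with $H$ given below.

Start from $F_a=\hat g_a$. For $j>a$ let $F_j(i)$ be the point of $[\hat g_j(i)-2\lambda_j,\ \hat g_j(i)+2\lambda_j]$ nearest to $F_{j-1}(i)$. This is soft thresholding of the correction $\hat g_j-F_{j-1}$. Set $\hat f^{(a)}=F_{j_1+1}$.

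*Choice of the starting level.* Put $\rho_a=N_a^{-r\nu}$ and $\eta_a=A_2\rho_a^{1/r}$. There are two versions.

- For $\hat f^{I}$ all $a\in\{0,\dots,j_*\}$ are admissible. We take $H=A_1L^{1/\gamma}$ for $\mathcal E_\gamma$ and $H=\infty$ for $\mathcal M_\kappa$.
- For $\hat f^{II}$, defined for $\mathcal M_\kappa$ with $\kappa>r$, only those with $\rho_a\ge n^{r/\kappa-1}$ are admissible. We take $H=\rho_a^{-1/(\kappa-r)}$.

In both versions the estimator is $\hat f^{(\hat a)}$, where $\hat a$ minimizes $\Phi(a)+2\eta_a$ over admissible $a$, and
$$\Phi(a)=\max_{a\le a'\le j_*}\big(\|\hat f^{(a)}-\hat f^{(a')}\|_r-2\eta_{a'}\big)_+ .$$
Neither version depends on $\alpha,p,q$ or $M$.

**Theorem 2.4** *Assume (1). The following bounds hold uniformly over $f\in B$ and $\xi\in\Theta$.*

*(a) If $\Theta=\mathcal E_\gamma$, or if $\Theta=\mathcal M_\kappa$ with $s\ge1/p-1/\kappa$ and $s'>0$, then*
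$$\mathbf E\|\hat f^{I}-f\|^r_{L^r(I)}\le C(G_n+S_n).$$

*(b) If $\Theta=\mathcal M_\kappa$ with $\kappa>r$, then*
$$\mathbf E\|\hat f^{II}-f\|^r_{L^r(I)}\le C(G_n+S_n+n^{r/\kappa-1}).$$
*The last term can be omitted when $s\le1/p-1/\kappa$.*

**A limit to adaptation.**

Under polynomial moments it is thus enough to know on which side of the line $s=1/p-1/\kappa$ the ball lies. The next inequality, in the spirit of Brown and Low [6], shows that in general one cannot do without such information.

**Theorem 2.5** *Assume (1), and let $\Theta=\mathcal M_\kappa$, $p<r<\kappa$ and $s<1/p-1/\kappa$. There is $c>0$ with the following property. Suppose that $n^{r/\kappa-1}\le\rho\le cn^{-rs'}$, and that an estimator has risk at most $\rho$ for all $f\in B$ and $\xi\in\Theta$. Then for some i.i.d. noise in $\Theta$ its risk at $f=0$ is at least $c(n\rho)^{1-\kappa/r}$.*

**Example.** Let $d=2$, $\alpha=1$, $r=2$ and $\kappa=3$. The minimax risk has order $n^{-1/4}$ for $p=q=1$, and $n^{-1/2}$ for $p=q=\infty$. An estimator attaining the first rate has risk at least $cn^{-3/8}$ at zero, so it misses the second.

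## 3 Proofs

Constants $c,C$ do not depend on $l$, on $f\in B$ or on $\xi\in\Theta$. The maps $v\mapsto\sum v_i\phi_i$ and $g\mapsto(n\int_I g\phi_i)_i$ are bounded between $\|\cdot\|_r$ and $L^r(I)$, uniformly in $l$. We may therefore identify functions and estimators with vectors indexed by pixels, and use the loss $\|\cdot\|_r^r$.

The vector of a wavelet has entries $\int\psi_{m\mu}(2^{-l}(i+u))\phi(u)\,du$. These vectors have the following properties.

- **(W1)** They are orthogonal, $\|\psi_{m\mu}\|_2^2=1/n_m$, and $|\psi_{m\mu}|\le C$.
- **(W2)** Each cube of $D_m$, $m<l$, carries between $1$ and $2^d$ of them, and these vanish at distance more than $C2^{-m}$ from the cube.
- **(W3)** On a cube of $D_j$, $j>m$, the vector $\psi_{m\mu}$ differs by at most $C2^{-k(j-m)}$ from a polynomial of degree less than $k$.

Property (W3) is Taylor's formula for $C^k$ wavelets, and Haar wavelets are constant on such cubes. By (W1), $\|\psi_{m\mu}\|_1\ge c/n_m$. With (W2) and Hölder's inequality this gives $\|\psi_{m\mu}\|_r^r\ge c/n_m$.

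Let $\Pi_j$ denote averaging over the cubes of $D_j$. If $v\ge0$ is constant on the cubes of $D_m$ and $j\le m\le l$, then
$$\|\Pi_jv\|_p\le(n_m/n_j)^{(1/p-1)_+}\|v\|_p,\qquad \|v\|_r\le n_m^{(1/p-1/r)_+}\|v\|_p . \tag{2}$$
Both follow from Jensen's inequality and the monotonicity of $\ell^p$ norms.

The wavelet coefficients of any vector $v$ satisfy $|\beta_m|_p\le C\|\Pi_m|v|\|_p\le CN_m^{(1/p-1)_+}\|v\|_p$. Since $s>(1/p-1)_+$, summation over $m$ yields
$$\|v\|_B\le Cn^s\|v\|_p . \tag{3}$$

Two levels will recur. Let $m_0$ be the largest level with $n_{m_0}\le n^{\nu/(s+\nu)}$. Comparing exponents gives
$$N_{m_0}^{-\nu}\asymp n_{m_0}^{-s},\qquad \rho_{m_0}\asymp n^{-rs\nu/(s+\nu)},\qquad \rho_{m_0}\le G_n. \tag{4}$$
For $p<r$ define $m_1$ as follows. If $s<1/p$, put $m_1=j_*$. If $s\ge1/p$, choose $m_1\le j_*$ with $n_{m_1}\asymp(n/L)^{\nu/(s-1/p+\nu)}$, so that
$$(L/N_{m_1})^\nu\asymp n_{m_1}^{1/p-s}. \tag{5}$$
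In both cases $m_1-m_0\asymp L$.

The lower bounds rest on a standard reduction to testing.

**Lemma 3.1** *Let $\Omega_e$ be disjoint sets of pixels. For each $e$ let $v_{e,1},\dots,v_{e,T}$ be a group of vectors with disjoint supports in $\Omega_e$ and $\|v_{e,t}\|_r^r\ge\delta_e$. Let $f=\sum_ev_{e,t_e}$, with independent uniform labels $t_e$. Suppose that:*

- *given the labels, the observations are independent;*
- *their law on $\Omega_e$ depends only on $t_e$, and off these sets it is fixed;*
- *every guess of $t_e$ from the observations on $\Omega_e$ errs with probability at least $c_0$.*

*Then every estimator has $\mathbf E\|\hat f-f\|_r^r\ge2^{-r}c_0\sum_e\delta_e$.*

*Proof.* Guess $t_e$ by the vector $v_{e,t}$ nearest to $\hat f$ on $\Omega_e$. The data outside $\Omega_e$ are independent of $t_e$ and the data inside, so this guess errs with probability at least $c_0$. When it errs, the loss on $\Omega_e$ is at least $2^{-r}\delta_e$. Sum over $e$. □

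**Proof of Theorem 2.1.** Outside the exceptional case, $s\ge1/p-1/\kappa$ implies $s'>0$, while $s<1/p-1/\kappa$ implies $\kappa>r$. Hence $G_n+S_n\le n^{-c}$, and the upper bounds follow from Theorem 2.4, proved below. We turn to the lower bounds.

*Step 1: groups of wavelets.* For small $h$ and $|v|\le Ch$ we construct laws $\mathcal L_v$ with mean $v$, whose centred versions belong to $\Theta$, and whose Kullback divergence from $\mathcal L_0$ is $O(h^{1/\nu})$.

If $\nu=1/2$, take normal laws with a fixed small variance. If $\kappa<2$, we use a construction familiar from mean estimation [9]. Put $u=(h/c')^{1/\nu}\le1$ and $x=2Ch/u$, and let
$$\mathcal L_v\{\pm x\}=\tfrac12(u\pm v/x),\qquad \mathcal L_v\{0\}=1-u .$$
This law has mean $v$, and its $\chi^2$ divergence from $\mathcal L_0$ is $v^2/(x^2u)\le u/4$. Its $\kappa$-th absolute moment is $ux^\kappa=(2Cc')^\kappa$, so the centred law lies in $\mathcal M_\kappa$ for small $c'$.

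Now form a group from $T\ge4$ vectors $h\psi_{m\mu}$ with disjoint supports. On the union of these supports let $y_i$ have law $\mathcal L_{f_i}$. Suppose that
$$h\le c_1\min\{1,(\log T/N_m)^\nu\} \tag{6}$$
with $c_1$ small. Each of the $T$ hypotheses then has divergence at most $CN_mh^{1/\nu}\le\frac14\log T$ from the law with zero signal. By Fano's inequality the probability of error is at least $1-(\frac14\log T+\log2)/\log T\ge\frac14$. Each such group therefore contributes at least $ch^r/n_m$ in Lemma 3.1.

By (W2), level $m$ contains at least $cn_m$ wavelets with disjoint supports. Below, $c_2$ is a sufficiently small constant.

*Step 2: the term $G_n$.* If $\Delta>0$, take of order $n_{m_0}$ groups at level $m_0$, with $T=4$ and $h=c_2N_{m_0}^{-\nu}$. By (4), $\|f\|_B\le Cc_2\le M$. The risk is at least $ch^r\asymp G_n$.

If $\Delta<0$ and $s\ge1/p$, take one group at level $m_1$, with $T\asymp n_{m_1}$ and $h=c_2(L/N_{m_1})^\nu$. Then (6) holds, and $f\in B$ by (5). The risk is at least $ch^r/n_{m_1}\asymp n_{m_1}^{-rs'}\asymp G_n$.

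If $\Delta<0$ and $s<1/p$, then $G_n\le CS_n$, so Step 3 suffices. For $\mathcal E_\gamma$ this uses $sp<(r-p)/2\le(r-p)/\gamma$.

Let $\Delta=0$, and fix a small $\delta>0$. If $q>p$, use all levels with $n^\delta\le n_m/n_{m_0}\le n^{2\delta}$. If $q\le p$, use one of them. Let $Q$ be the number of levels used, so that $Q\asymp L$ or $Q=1$. Put
$$h_m=c_2(L/N_m)^\nu,\qquad \pi_m=Q^{-p/q}\big[n_m^s(L/N_m)^\nu\big]^{-p},\qquad T=\lceil n^{\delta r\nu/2}\rceil .$$
The bracket has order $L^\nu(n_m/n_{m_0})^{s+\nu}$, and $p(s+\nu)=r\nu$. Hence $n^{-3\delta r\nu}\le\pi_m\le Cn^{-\delta r\nu}$. For small $\delta$ we have $\pi_mn_m\ge1$ and $N_m\ge L$, and (6) holds.

Cut $I$ into $Q$ equal slabs, one for each level. The slab of level $m$ contains the disjoint supports of at least $cn_m/Q$ wavelets of that level. It therefore has room for $\lceil\pi_mn_m\rceil$ groups of size $T$ and height $h_m$. For the resulting signals $n_m^s|\beta_m|_p\le Cc_2Q^{-1/q}$, so $f\in B$. The risk is at least
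$$c\sum_m\pi_mh_m^r\asymp Q^{1-p/q}(L/n)^{sp}\asymp G_n .$$

*Step 3: the term $S_n$.* We let the noise imitate the signal, as is done for sparse sequences in [7, 18]. Let $p<r$ and $s<1/p$. Put $T=\lceil n^{sp}H_n^p\rceil$ and $h=c_2H_n$, so that $2\le T\le n$. Take i.i.d. noise with
$$\mathbf P(\xi_i=h)=\mathbf P(\xi_i=-h)=\frac1{2T},\qquad \mathbf P(\xi_i=0)=1-\frac1T .$$
For $\mathcal M_\kappa$ this law is allowed because $H_n^\kappa\le T$. For $\mathcal E_\gamma$ it is allowed because $\exp((h/\sigma)^\gamma)\le n^{sp}\le T$.

Choose $\lfloor n/T\rfloor$ disjoint sets of $T$ pixels. In each set take the group of the $T$ spikes $h\mathbf 1_{\{i\}}$. By (3), $\|f\|_B\le Cn^shT^{-1/p}\le Cc_2\le M$.

For $i\ne i'$ in one set, the observation $h\mathbf 1_{\{i,i'\}}$ has probability $(2T)^{-1}(1-1/T)^{T-1}$ under each of the labels $i$ and $i'$. Any guess therefore errs with probability at least
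$$\frac1T\binom T2\frac1{2T}\Big(1-\frac1T\Big)^{T-1}\ge\frac1{8e}.$$
Lemma 3.1 bounds the risk below by $ch^r/T\asymp S_n$.

In the exceptional case take instead $T=n$ and $h=c_2n^{1/r}$. The noise is allowed since $\kappa\le r$, and $f\in B$ since $s\le1/p-1/r$. The same argument bounds the risk below by a positive constant.

Step 3 uses a single i.i.d. law, and so does Step 2 when $\nu=1/2$. Choosing the law belonging to the larger of $G_n$ and $S_n$ proves the last assertion. □

**Proof of Corollaries 2.2 and 2.3.** In Corollary 2.2 we have $\Delta=0$, $s'=0$ and $s\tau=1-\tau/2=2\alpha/(2\alpha+d)$. Substitute these values in Theorem 2.1.

In Corollary 2.3 we have $G_n=n^{-2s/(2s+1)}$. If $s\ge1/p$, then $S_n=0$ and $s'\ge1/2>s/(2s+1)$. If $s<1/p$, then $S_n=\min\{n^{-2s'},n^{-sp(\kappa-2)/(\kappa-p)}\}$. The two stated conditions say that the first, respectively the second, entry is at most $G_n$. □

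For Theorem 2.4 we need four lemmas. Put $C_0=4w^{dw}$.

**Lemma 3.2** *For $f\in B$ and $0\le j\le l$ there is a vector $g_j\ge0$ such that, on each $J\in D_j$, $|f-P_J|\le g_j$ for a polynomial $P_J$ of degree less than $k$. The vectors $b_j=g_j+C_0\Pi_jg_j$ satisfy*
$$\|b_j\|_p\le n_j^{-s}\epsilon_j\quad\text{with}\quad\|(\epsilon_j)\|_{\ell^q}\le C, \tag{7}$$
$$\|b_j\|_r\le Cn_j^{-s'}\quad\text{if } s'>0. \tag{8}$$

*Proof.* On a cube of $D_m$, let $u_m$ be the sum of $|\beta_{m\mu}|$ over the wavelets of level $m$ that do not vanish identically there. Put $x_m=n_m^s|\beta_m|_p$. By (W2), $\|u_m\|_p\le Cn_m^{-s}x_m$. By (W1) and (W3) we may take
$$g_j=C\sum_{m<j}2^{-k(j-m)}u_m+C\sum_{m\ge j}u_m .$$
Note that $\Pi_ju_m=u_m$ for $m\le j$. Let $\delta=\min\{k-\alpha,\ \alpha-d(1/p-1)_+\}>0$. By (2), the contribution of level $m$ to $b_j$ has $p$-norm at most $Cn_j^{-s}2^{-\delta|m-j|}x_m$.

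The triangle inequality for $\|\cdot\|_p^{\min(p,1)}$ now gives the first bound in (7), with $\epsilon_j=C\max_m2^{-\delta|m-j|/2}x_m$. This sequence has $\ell^q$ norm at most $C\|(x_m)\|_{\ell^q}\le C$.

By (2) we also have $\|u_m\|_r\le Cn_m^{-s'}$, and $\Pi_j$ is a contraction for $\|\cdot\|_r$. Since $0<ds'<k$, summation gives (8). □

We shall use two moment inequalities for independent centred variables $X_1,\dots,X_N$:
$$\mathbf E\Big|\sum X_i\Big|^z\le2\sum\mathbf E|X_i|^z\quad(1\le z\le2),\qquad \mathbf E\Big|\sum X_i\Big|^z\le C_zN^{z/2}\max_i\mathbf E|X_i|^z\quad(z\ge2). \tag{9}$$
The first is due to von Bahr and Esseen [3]. The second follows from the Marcinkiewicz–Zygmund inequality.

**Lemma 3.3** *For $a\le j\le j_1$ and $i\in J\in D_j$,*
$$|\hat g_j(i)-f_i|\le b_j(i)+Z_j(i),$$
*where $Z_j(i)\ge0$ depends only on the noise in $J$. With $\sigma_j=C_1(K_j/N_j)^\nu$,*
$$\mathbf E\,Z_j(i)^z\mathbf 1\{Z_j(i)>\lambda\}\le2\lambda^z(\sigma_j/\lambda)^{K_j/4}\qquad(\lambda>0,\ 0<z\le K_j/8). \tag{10}$$
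*For $\Theta=\mathcal E_\gamma$ and $j>j_*$ we also have*
$$\mathbf P(Z_j(i)>u)\le\exp(-cK_ju^\gamma)\qquad(u\ge C). \tag{11}$$
*These constants depend only on $d,k,\Theta$.*

*Proof.* Write $K=K_j$. The Lagrange basis polynomials of each grid are bounded on $J$ by $w^{d(w-1)}$. The $t$-th block average at $i$ is thus a linear form in $N_j/K$ observations, with weights bounded by $w^{dw}K/N_j$. It reproduces polynomials of degree less than $k$. Hence it equals $P_J(i)+d_t+\zeta_t$, where $d_t$ and $\zeta_t$ are the values of the form at $f-P_J$ and at $\xi$.

The blocks partition $J$, so $K^{-1}\sum_t|d_t|\le w^{dw}\Pi_jg_j(i)$. Consequently fewer than $K/4$ of the $|d_t|$ exceed $C_0\Pi_jg_j(i)$. Let $Z_j(i)$ be the $(K/4)$-th largest of the $|\zeta_t|$. More than half of the block averages lie within $C_0\Pi_jg_j(i)+Z_j(i)$ of $P_J(i)$, and so does their median. This proves the first assertion.

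The $\zeta_t$ are independent, so a union bound over sets of $K/4$ blocks gives
$$\mathbf P(Z_j(i)>u)\le\big(16\max_t\mathbf P(|\zeta_t|>u)\big)^{K/4}. \tag{12}$$
By (9) with $z=1/(1-\nu)$ we have $\mathbf E|\zeta_t|\le C(K/N_j)^\nu$. The right side of (12) is therefore at most $(\sigma_j/u)^{K/4}$, and integration gives (10).

For $j>j_*$ each block is a single grid. Under $\mathcal E_\gamma$ this implies $\mathbf P(|\zeta_t|>u)\le2w^d\exp(-cu^\gamma)$, and (12) gives (11). □

We next bound the error of $\hat f^{(a)}$ for each realization of the noise. Put $b_{j_1+1}=0$ and $Z_{j_1+1}(i)=|\xi_i|$. Fix a pixel, and call step $j$ *bad* if $|\hat g_j-f|>2\lambda_j$ there.

A good step $j>a$ projects onto an interval of length $4\lambda_j$ containing the true value. It does not increase the error, and it leaves an error of at most $4\lambda_j$. After a bad step the error is at most $|\hat g_j-f|+2\lambda_j\le2|\hat g_j-f|$.

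If no step is bad, the final error is at most $2\lambda_a$. Otherwise let $j$ be the last bad step. There are two cases.

- If $Z_j>b_j$, then $Z_j>\lambda_j$, and the final error is at most $4Z_j$.
- If $Z_j\le b_j$, then $j\le j_1$. All later steps are good, so the final error is at most $4\min(b_j,\lambda_{j+1},H)$.

Averaging over pixels, we obtain
$$\|\hat f^{(a)}-f\|_r^r\le4^r(\lambda_a^r+U_a+W_a), \tag{13}$$
where
$$U_a=\sum_{j=a}^{j_1}\|\min(b_j,\lambda_{j+1},H)\|_r^r,\qquad W_a=\sum_{j=a}^{j_1+1}\|Z_j\mathbf 1\{Z_j>\lambda_j\}\|_r^r .$$
The term $U_a$ is deterministic, and $W_a$ does not depend on $f$.

**Lemma 3.4** *There is $C_2$, depending only on $d,k,r,\Theta$, such that in both versions and for every admissible $a^*$,*
$$\sum_{a^*\le a\le j_*}\mathbf E(W_a-C_2\rho_a)_+\le C\rho_{a^*}.$$

*Proof.* We split $W_a$ into three parts, and use $(x-\rho)_+\le\rho^{1-z}|x|^z$ for $z\ge1$.

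*Levels $j\le j_*$.* Let $t=2r+2$, $K_0\ge8rt$ and $A_1\ge e^4C_1$. By (10), the variable $Z_j(i)^r\mathbf 1\{Z_j(i)>\lambda_j\}$ has $L^t(\mathbf P)$ norm at most
$$2\lambda_j^re^{-K_j/t}\le C\rho_a(1+j-a)^r2^{dr(j-a)}e^{-K_0(j-a)/t}\le C\rho_a2^{a-j},$$
provided $K_0$ is large. The $j$-th term of $W_a$ is an average of $n_j$ independent variables, one for each cube, which obey the same bound.

Let $W'$ be the sum of these terms. By (9) and Minkowski's inequality,
$$\mathbf EW'\le C\rho_a,\qquad \mathbf E|W'-\mathbf EW'|^t\le C\rho_a^tn_a^{-t/2}.$$
Since $\rho_a=\rho_0n_a^{r\nu}$, it follows that
$$\mathbf E(W'-\mathbf EW'-\rho_a)_+\le C\rho_an_a^{-t/2}\le C\rho_0/n_a .$$
The sum over $a$ is at most $C\rho_0\le C\rho_{a^*}$.

*Levels $j_*<j\le j_1$.* Each term has expectation at most $Cn^{-r-1}$. For $\mathcal M_\kappa$ this follows from (10) and $\sigma_j\le A_1$, because
$$2\lambda_j^r(A_1/\lambda_j)^{K_j/4}\le2A_1^r(A_1/\lambda_j)^{K_j/8}=2A_1^rn^{-r-1}.$$
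For $\mathcal E_\gamma$ note that $K_j\le CL$. For large $A_1$, (11) then gives $\mathbf P(Z_j(i)>\lambda_j)\le n^{-2r-2}$ and $\mathbf EZ_j(i)^{2r}\le C$, and we apply the Cauchy–Schwarz inequality. The sum over $j$ and $a$ is at most $Cl^2n^{-r-1}\le C\rho_0$.

*The last step.* For $\mathcal E_\gamma$ the preceding argument applies to $|\xi_i|$. If $H=\infty$, the term vanishes. In version II it equals
$$W''=n^{-1}\sum_i|\xi_i|^r\mathbf 1\{|\xi_i|>H\},$$
and $\mathbf EW''\le\sigma^\kappa H^{r-\kappa}=\sigma^\kappa\rho_a$. With $z=\min(2,\kappa/r)$, (9) gives $\mathbf E|W''-\mathbf EW''|^z\le Cn^{1-z}H^{rz-\kappa}$. Thus
$$\mathbf E(W''-\mathbf EW''-\rho_a)_+\le C\rho_a(H^\kappa/n)^{z-1}=Cn^{1-z}H^{r+\kappa(z-2)} .$$
The exponent of $H$ equals $r$ or $(\kappa-r)^2/r$, so it is positive. These bounds therefore decrease geometrically in $a$. Admissibility means $H^\kappa\le n$, so the bound at $a^*$ is at most $C\rho_{a^*}$. □

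Let $\rho^*=G_n+S_n$ in case (a) of Theorem 2.4, and $\rho^*=G_n+S_n+n^{r/\kappa-1}$ in case (b).

**Lemma 3.5** *Under the assumptions of Theorem 2.4 there is $C_3\ge1$ such that $U_a\le C_3\rho^*$ for all $a\le j_*$ with $\rho_a\ge\rho^*$.*

*Proof.* By (4), $a\ge m_0$. If $p\ge r$, then (8) gives $U_a\le Cn_{m_0}^{-sr}\le CG_n$.

Let $p<r$. The $j$-th term of $U_a$ is at most
$$\min(\lambda_{j+1},H)^{r-p}\,n_j^{-sp}\epsilon_j^p . \tag{14}$$
For $j<m_1$ this is at most $CV_j\epsilon_j^p$, where
$$V_j=\Big(\frac{1+j-m_0}{N_j}\Big)^{\nu(r-p)}n_j^{-sp}=\Big(\frac{1+j-m_0}{n}\Big)^{\nu(r-p)}n_j^{-\Delta}.$$
We claim that
$$V_{m_1}+\sum_{m_0\le j<m_1}V_j\epsilon_j^p\le CG_n. \tag{15}$$
For $\Delta>0$ the left side is at most $CV_{m_0}\asymp G_n$. For $\Delta=0$ we have $V_j\le C(L/n)^{sp}$, and $\sum_j\epsilon_j^p\le CL^{(1-p/q)_+}$ by (7) and Hölder's inequality. For $\Delta<0$ the left side is at most $CV_{m_1}$.

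Whatever the sign of $\Delta$, we have $V_{m_1}\asymp(L/n)^{sp}$ if $s<1/p$, and $V_{m_1}\asymp n_{m_1}^{-rs'}$ by (5) if $s\ge1/p$. For $\Delta<0$ both expressions have order $G_n$. This proves (15).

If $s\ge1/p$, then by (8) the terms with $j\ge m_1$ sum to at most $Cn_{m_1}^{-rs'}\le CG_n$, and we are done. It remains to treat $s<1/p$ and $j_*\le j\le j_1$.

For $\mathcal E_\gamma$, (14) bounds the sum of these terms by
$$CS_n\sum_{j=j_*}^{j_1}N_j^{sp-(r-p)/\gamma}\epsilon_j^p .$$
If $sp<(r-p)/\gamma$, this is at most $CS_n$. Otherwise $\Delta\ge0$, because $\gamma\le2$. Since $N_j\le CL$, the expression is then at most $C(L/n)^{sp}L^{(1-p/q)_+}\le CG_n$.

For $\mathcal M_\kappa$ write $H_n=n^\chi$, where $\chi>0$. There is a constant $N^\circ$ such that $N_j>N^\circ$ implies $j<j_1$ and $\lambda_{j+1}\le A_1n^{\chi/2}$. By (14) the terms with $N_j>N^\circ$ sum to at most $Cn^{\chi(r-p)/2}(L/n)^{sp}\le CS_n$.

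A bounded number of terms remain, all with $n_j\asymp n$. If $s\ge1/p-1/\kappa$, then $s'>0$, and by (8) each is at most $Cn^{-rs'}=CS_n$. If $s<1/p-1/\kappa$, we are in version II. There $\rho_a\ge S_n=H_n^{r-\kappa}$ implies $H\le H_n$, so (14) bounds each term by $CS_n$. □

**Proof of Theorem 2.4.** We have $\rho_0\le\rho^*\le n^{-c}$ and $\rho_{j_*}\asymp L^{-r\nu}$. Hence the least $a^*$ with $\rho_{a^*}\ge C_3\rho^*$ is admissible, and $\rho_{a^*}\asymp\rho^*$. By Lemma 3.5, $U_a\le\rho_a$ for $a\ge a^*$. Also $\lambda_a^r=A_1^rK_0^{r\nu}\rho_a$.

Choose $A_2$ with $A_2^r\ge4^r(A_1^rK_0^{r\nu}+1+C_2)$. This choice does not involve the ball. Put
$$X=\max_{a^*\le a\le j_*}\big(\|\hat f^{(a)}-f\|_r-\eta_a\big)_+ .$$
For $x,\eta\ge0$ we have $(x-\eta)_+^r\le(x^r-\eta^r)_+$. Thus (13) and Lemma 3.4 give
$$\mathbf EX^r\le4^r\sum_{a^*\le a\le j_*}\mathbf E(W_a-C_2\rho_a)_+\le C\rho^* .$$

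Since $\eta_a$ increases, $\Phi(a^*)\le2X$. Therefore $\Phi(\hat a)+2\eta_{\hat a}\le2X+2\eta_{a^*}$. If $\hat a\ge a^*$, then
$$\|\hat f^{(\hat a)}-f\|_r\le\eta_{\hat a}+X\le\eta_{a^*}+2X .$$
If $\hat a<a^*$, then
$$\|\hat f^{(\hat a)}-f\|_r\le\Phi(\hat a)+2\eta_{a^*}+\|\hat f^{(a^*)}-f\|_r\le5\eta_{a^*}+3X .$$
Hence the risk is at most $C\rho^*$.

Finally let $s\le1/p-1/\kappa$ in (b). If $p<r$, then $S_n=H_n^{r-\kappa}$ and $H_n\le n^{1/\kappa}$, so $S_n\ge n^{r/\kappa-1}$. If $p\ge r$, then $G_n\ge n^{-rs}\ge n^{r/\kappa-1}$. In both cases the last term of (b) can be omitted. □

**Proof of Theorem 2.5.** Let $h=C_4(n\rho)^{1/r}$ with $C_4\ge\sigma$ large. Then $u=(\sigma/h)^\kappa\le1/n$. Take i.i.d. noise equal to $\pm h$ with probability $u/2$ each, and to $0$ otherwise. It belongs to $\mathcal M_\kappa$.

By (3), each spike $v^i=h\mathbf 1_{\{i\}}$ lies in $B$ when $\rho\le cn^{-rs'}$ and $c$ is small. The noise vanishes at all pixels with probability at least $1/4$. Writing $\hat f[v]$ for the estimate computed from data $v$, we conclude that $\|\hat f[v^i]-v^i\|_r^r\le C\rho$, with $C$ independent of $C_4$. Since $\|v^i\|_r^r=h^r/n=C_4^r\rho$, a large $C_4$ gives $\|\hat f[v^i]\|_r^r\ge2^{-r}h^r/n$.

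For $f=0$ the $n$ events $\{y=v^i\}$ are disjoint, and each has probability at least $u/8$. The risk at zero is therefore at least $cuh^r\asymp(n\rho)^{1-\kappa/r}$. □

## References

[1] M. del Álamo, H. Li and A. Munk. *Frame-constrained total variation regularization for white noise regression.* Ann. Statist., **49**(2021), 1318–1346.

[2] R. Averkamp and C. Houdré. *Wavelet thresholding for nonnecessarily Gaussian noise: functionality.* Ann. Statist., **33**(2005), 2164–2193.

[3] B. von Bahr and C.-G. Esseen. *Inequalities for the rth absolute moment of a sum of random variables, $1\le r\le2$.* Ann. Math. Statist., **36**(1965), 299–303.

[4] A. Ben-Hamou and A. Guyader. *On deviation probabilities in non-parametric regression with heavy-tailed noise.* arXiv:2301.10498, 2023.

[5] L.D. Brown, T.T. Cai and H.H. Zhou. *Robust nonparametric estimation via wavelet median regression.* Ann. Statist., **36**(2008), 2055–2084.

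[6] L.D. Brown and M.G. Low. *A constrained risk inequality with applications to nonparametric functional estimation.* Ann. Statist., **24**(1996), 2524–2535.

[7] L. Comminges, O. Collier, M. Ndaoud and A.B. Tsybakov. *Adaptive robust estimation in sparse vector model.* Ann. Statist., **49**(2021), 1347–1377.

[8] B. Delyon and A. Juditsky. *On minimax wavelet estimators.* Appl. Comput. Harmon. Anal., **3**(1996), 215–228.

[9] L. Devroye, M. Lerasle, G. Lugosi and R.I. Oliveira. *Sub-Gaussian mean estimators.* Ann. Statist., **44**(2016), 2695–2725.

[10] D.L. Donoho and I.M. Johnstone. *Minimax risk over $l_p$-balls for $l_q$-error.* Probab. Theory Related Fields, **99**(1994), 277–303.

[11] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian and D. Picard. *Universal near minimaxity of wavelet shrinkage.* In Festschrift for Lucien Le Cam, Springer, 1997, 183–218.

[12] A. Goldenshluger and O. Lepski. *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality.* Ann. Statist., **39**(2011), 1608–1632.

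[13] A. Goldenshluger and A. Nemirovski. *On spatially adaptive estimation of nonparametric regression.* Math. Methods Statist., **6**(1997), 135–170.

[14] F. Götze and B.A. Zalesky. *Nonparametric wavelet based minimax estimation in non Gaussian models.* Preprint.

[15] O.V. Lepski, E. Mammen and V.G. Spokoiny. *Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors.* Ann. Statist., **25**(1997), 929–947.

[16] Y. Li and M. Neykov. *Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions.* arXiv:2611.17744, 2026.

[17] A.S. Nemirovsky and D.B. Yudin. *Problem complexity and method efficiency in optimization.* John Wiley & Sons, 1983.

[18] M.H. Neumann and A. Leucht. *Trend estimation for time series with polynomial-tailed noise.* arXiv:2502.08280, 2025.
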